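# The Price of Differential Privacy in Bayesian Persuasion with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that persuades advertisers with its users' data loses some of its influence when the data must be kept private. Pan, Wu, Xu and Zheng showed that this loss can be a constant when the database holds one agent. We determine it, up to logarithmic factors, for every population of $n$ independent agents whose type probabilities are bounded away from $0$ and $1$, and for every space of payoffs that are additive across agents. The loss is the worst case over all games with such payoffs, with any number of actions and exact obedience.

The answer is the value $\chi$ of an explicit semidefinite program, which measures the smallest Frobenius norm of a private estimator's error covariance. One $\epsilon$-differentially private release reproduces the posterior means of any non-private scheme exactly, except with probability $O(\chi\log^3 n)$. Conversely, in some game every private scheme loses $\tilde\Omega(\min\{1,\chi\})$, even under approximate or Rényi privacy.

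With one payoff-relevant statistic, the price is the share of its variance held by the $1/\epsilon^2$ most influential agents. With $d$ statistics and agents of comparable influence, it is $\tilde\Theta(\min\{1,d^{3/2}/(n\epsilon^2)\})$. Thus privacy can remove almost all the value of persuasion in databases where estimation is already almost free.

## 1 Introduction

An advertising platform knows which of its users are interested in a product. An advertiser's return from a campaign is a sum over these users, with weights that depend on the campaign. The platform commits to a rule for recommending campaigns, and designs it so that the advertiser is willing to follow recommendations that profit the platform.

This is Bayesian persuasion in the sense of Kamenica and Gentzkow [14]. Pan, Wu, Xu and Zheng [18] added the requirement that the rule be differentially private, and asked how much utility this costs the sender. For one agent and two actions they found constant gaps between pure privacy, approximate privacy and no privacy. For many agents they characterized and computed optimal schemes, but did not bound the loss.

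In a large database one can release the relevant sums with little noise, so one might expect a small loss. Accuracy alone does not give this. An optimal sender typically leaves the receiver exactly indifferent, and an arbitrarily small change of belief can then change his action. Mixing in a strictly obedient scheme repairs this at a cost that depends on the receiver's incentive margins, and the margins can be zero. We show when the loss is small regardless of the payoffs, and how small it is.

### 1.1 Outline of Main Results

Agents have independent binary types. Payoffs are affine in $d$ weighted sums of the types, and neither the weights nor the type probabilities need be equal. The *price of privacy* is the sender's largest loss over all such games in which her utility lies in $[0,1]$.

The main result (Theorem 3.1) identifies this price, population by population, with one number $\chi$. For agents of comparable influence, the price becomes small at $n\approx d^{3/2}/\epsilon^2$. Private estimation is already accurate at $n\approx d/\epsilon^2$. Between these sizes, a sender can lose almost everything (Example 3.4).

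The lower bound (Section 4) shows that the error covariance of every private scheme, suitably scaled, is feasible for the program defining $\chi$. The optimizer of that program then defines a game that is hard for all private schemes.

The upper bound (Theorem 5.1) is a simulation theorem. The platform makes one purely private release, chosen without reference to the game. Any non-private scheme can be imitated by post-processing it. Every signal keeps its posterior mean exactly, and with small probability the platform declines to send a signal. The main tool is a multiplicative comparison for convex functions of sums of independent vectors. It does not require these sums to be close to Gaussian.

### 1.2 Related Work

The closest work is [18], whose model we use. Its tradeoff results concern one agent. Its algorithm for many agents assumes symmetric priors and payoffs, a class incomparable with ours. We know of no earlier bound for many agents that is uniform over payoffs.

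Schmutte and Yoder [20] study a designer whose interests agree with the receiver's. They show that the geometric mechanism is optimal for counts under symmetric priors and monotone decisions, building on [11]. Xu and Zhao [23] describe Blackwell frontiers under privacy constraints, and Zhang [25] studies one locally private release for unknown decision problems. These papers compare private mechanisms with one another. Our benchmark is the unconstrained sender.

Persuasion through posterior means was developed in [9, 10, 15]. We use a finite form of the price duality of Dworczak and Martini [9]. Errors in the sender's information are often handled by relaxing obedience [6] or by assuming regular incentives [27]. We do neither.

Several of our tools have precedents.

- The lower bound is related to fingerprinting [4]. It is also related to Nikolov and Tang's argument [17] that the covariance of an unbiased private estimator must cover the sensitivity vectors.
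- The comparison uses Lindeberg's method. Matching moments with a vector that has a Gaussian component appears in [26], and using accumulated Gaussian noise as smoothing appears in [24].
- Our noise combines the Gaussian density with the $K$-norm density of [12]. Nikolov [16] earlier used Gaussian width to control the cost of pure privacy.
- The Frobenius norm governs the distance between Gaussians [5]. A similar factor $\sqrt d$ occurs in sample amplification [1].

## 2 Model and Preliminaries

### 2.1 Basic Setting

The state is $\theta\in\{0,1\}^n$, where $n\ge2$. The types are independent, with $\Pr[\theta_i=1]=p_i\in(0,1)$. Write
$$\xi_i=\theta_i-p_i,\qquad \sigma_i^2=p_i(1-p_i),\qquad \sigma=\min_i\sigma_i .$$
For vectors $b=(b_1,\dots,b_n)$ in $\mathbb R^d$, put $X_b=\sum_i b_i\xi_i$. The payoff-relevant statistic is $X=X_w$. After removing redundant coordinates and changing basis, we may assume
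$$\operatorname{Cov}(X)=\sum_i\sigma_i^2w_iw_i^\top=I .$$
In particular $d\le n$. We call $(p,w)$ the *population*.

A *signaling scheme* $\pi$ maps each state to a distribution over a finite set of signals. The posterior mean after signal $s$ is $m(s)=\mathbb E[X\mid s]$. A *garbling* is a randomized post-processing.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $G_S$ denotes a centered Gaussian vector with covariance $S$, independent of everything else. The letters $c,C$ and all implicit constants are absolute unless stated otherwise.

### 2.2 Privacy Constraints

Two states are adjacent if they differ in one bit. A mechanism is *$(\epsilon,\delta)$-differentially private* [7, 8] if $\pi(W\mid\theta)\le e^\epsilon\pi(W\mid\theta')+\delta$ for all adjacent $\theta,\theta'$ and all events $W$. For a scheme this is equivalent to
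$$\sum_s\big(\pi(s\mid\theta)-e^\epsilon\pi(s\mid\theta')\big)_+\le\delta .$$
The case $\delta=0$ is pure privacy. Garbling preserves privacy. Throughout,
$$0<\epsilon\le1,\qquad 0\le\delta\le\epsilon^2/4 .$$

### 2.3 Sender's Objective

A game has finitely many actions. For each action, both players' utilities are affine functions of $X$, and the sender's lies in $[0,1]$ at every state. The receiver best responds and breaks ties in the sender's favor. The sender's expected utility is then $\mathbb E V(m)$ for a function $V$ with values in $[0,1]$, usually discontinuous.

Let $\mathrm{OPT}(V)$ be the supremum of $\mathbb EV(m)$ over all schemes, and let $\mathrm{OPT}_{\epsilon,\delta}(V)$ be the supremum over private schemes. The *price of privacy* of the population is
$$\Pi(\epsilon,\delta)=\sup_{V:\mathbb R^d\to[0,1]}\big(\mathrm{OPT}(V)-\mathrm{OPT}_{\epsilon,\delta}(V)\big).$$

**Lemma 2.1.** *The supremum is unchanged if $V$ is required to come from a finite game in which the sender's utility depends only on the action.*

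Some restriction on payoffs is needed for the price to vanish. If the prior is uniform and both players want the action to match the parity of $\theta$, an $\epsilon$-private scheme succeeds with probability at most $e^\epsilon/(1+e^\epsilon)$ for every $n$.

## 3 Privacy-Utility Tradeoffs with Many Agents

Proofs for Sections 2 and 3 are in Appendix B.

Split each weight as $w_i=a_i+r_i$. The part $a_i$ will be reported under noise, and the part $r_i$ will be left out. Call a matrix $\Gamma$ *feasible* if, for some such splitting,
$$a_ia_i^\top\preceq\epsilon^2\Gamma\quad\text{for all }i,\qquad\qquad \sum_i r_ir_i^\top\preceq\Gamma. \tag{1}$$
Define
$$\chi=\chi_\epsilon=\min\{\|\Gamma\|_F:\Gamma\text{ feasible}\},\qquad \bar\chi=\min\{\chi,1\}.$$
By Schur complements this is a semidefinite program. The feasible matrices form a closed convex set, and each of them satisfies
$$w_iw_i^\top\preceq4\Gamma,\qquad \Gamma\succeq I/n,\qquad \|\Gamma\|_F\ge\sqrt d/n. \tag{2}$$
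The first inequality follows from (1). The second follows by summing the first with weights $\sigma_i^2\le1/4$, and it implies the third.

**Theorem 3.1.** *For every population,*
$$\frac{c\,\sigma^4\,\bar\chi}{\log(2/(\sigma\bar\chi))}\ \le\ \Pi(\epsilon,\delta)\ \le\ \Pi(\epsilon,0)\ \le\ C\chi\log^3n .$$
*Moreover, $\Pi(\epsilon,\delta)\ge1-\delta-C(\sigma^4\chi)^{-2/5}$.*

The upper bound does not depend on $\sigma$. It also bounds, in every game, the gap between pure and approximate privacy studied in [18].

### 3.1 Warm-up: One Statistic

**Proposition 3.2.** *Let $d=1$, and let $\tau$ be the sum of the $\min\{n,\lceil\epsilon^{-2}\rceil\}$ largest values of $w_i^2$. Then $\tau/6\le\chi\le\tau$.*

For fixed $\sigma$, the price is therefore the share of the variance held by the $1/\epsilon^2$ most influential agents, up to logarithms. For a count it is $\tilde\Theta(\min\{1,1/(n\epsilon^2)\})$.

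### 3.2 Many Statistics

**Proposition 3.3.** *For every population,*
$$\frac{2d^{3/2}}{n\epsilon^2+d}\ \le\ \chi\ \le\ \frac{\sqrt d\,\max_i|w_i|^2}{\epsilon^2}.$$

The average of $\sigma_i^2|w_i|^2$ is $d/n$. So if $\sigma$ is bounded below and $\max_i|w_i|^2=O(d/n)$, then
$$\Pi(\epsilon,\delta)=\tilde\Theta\Big(\min\Big\{1,\frac{d^{3/2}}{n\epsilon^2}\Big\}\Big).$$

**Example 3.4.** Users form $d$ equal segments, $p_i=1/2$, and $X$ lists the standardized segment counts. Let $\epsilon=1$, $\delta=0$, $n\approx d^{5/4}$ and $d\to\infty$. Laplace noise reveals every count with mean squared error $O(d^{-1/4})$ times its prior variance. Yet $\chi=\Theta(d^{1/4})$. By Theorem 3.1, some game has value $1-o(1)$ without privacy and value $o(1)$ with it.

## 4 Lower Bounds for Privacy-Constrained Persuasion

Proofs for this section are in Appendix C.

Let $\Gamma^*$ attain $\chi$, and set $A=\Gamma^*/\chi$. Since $\Gamma^*$ is the point of least norm in a convex set,
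$$\operatorname{tr}(A\Gamma)\ge\chi\quad\text{for every feasible }\Gamma. \tag{3}$$
A persuader may be content to be accurate on only some of her signals. The next lemma covers this possibility.

**Lemma 4.1.** *Consider an $(\epsilon,\delta)$-private scheme and a set $W$ of signals with probability $\beta$. Put $\Omega=\mathbb E[\mathbf 1_W(X-m)(X-m)^\top]$. Then*
$$\operatorname{tr}(A\Omega)\ge\frac{\sigma^2(\beta-\delta)_+^2}{120}\,\chi .$$

The hard games reward large values of
$$Q(m)=m^\top Am-\operatorname{tr}A .$$
Under full revelation, $Q$ has mean zero and fluctuations of constant order for fixed $\sigma$. Privacy lowers its mean by $\Omega(\chi)$.

**Theorem 4.2.** *Each of the two lower bounds in Theorem 3.1 holds for some $V$ that is a nondecreasing function of $Q$.*

## 5 One Private Release for All Persuasion Problems

Proofs for this section are in Appendix D.

**Theorem 5.1.** *Every population has an $\epsilon$-differentially private release $Y\in\mathbb R^d$ with the following property. Consider any scheme, private or not, whose signals $j=1,\dots,k$ have probabilities $P_j$ and posterior means $y_j$. There is a garbling of $Y$ with signals $1,\dots,k,\bot$ such that:*

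- *signal $j$ has probability at most $P_j$ and, if used, has posterior mean exactly $y_j$;*
- *signal $\bot$ has probability at most $C\chi\log^3n$.*

This gives the upper bound in Theorem 3.1. The release does not depend on the scheme, so it can be garbled separately for different receivers. This has the following consequence.

**Corollary 5.2.** *Suppose the sender plays a separate game with each of several receivers, all based on $X$. She can come within $C\chi\log^3n$ of the non-private optimum in every game while the whole profile of signals is $\epsilon$-private. This holds for any number of receivers.*

Put $L=100\log n$ and $\kappa=1-1/n$. We may assume that $\chi L^3$ is below a small absolute constant, since otherwise the theorem is trivial. By (2), $n$ is then large. A *test function* is a nonnegative convex $1$-Lipschitz function on $\mathbb R^d$.

**The release.** Fix an optimal solution $(\Gamma,a,r)$ of (1). We release $Y=X_a+N$, with independent noise $N$ given by the next lemma.

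**Lemma 5.3.** *There is a random vector $N$ whose density changes by a factor of at most $e^\epsilon$ under each shift $\pm a_i$. It can be coupled with $G_{L\Gamma}$ so that $\mathbb E|N-G_{L\Gamma}|=O(n^{-10})$.*

**Convex payoffs.** Small changes of the weights, and small amounts of noise, change the expectation of every test function by a factor close to one.

**Proposition 5.4.** *There are absolute constants $K\ge1$ and $c_1>0$, and a random vector $X^*$ depending only on the population, such that the following holds. Let $\Delta\succeq I/n$ satisfy $L^3\|\Delta\|_F\le c_1$. Suppose that*
$$w_iw_i^\top\preceq\Delta,\quad b_ib_i^\top\preceq\Delta\ \ \text{for all }i,\qquad \operatorname{Cov}(X_b-X)\preceq\Delta,\qquad \|\operatorname{Cov}(X_b)-I\|_F\le\|\Delta\|_F .$$
*Then, for $D\in\{KL\Delta,\,4KL\Delta\}$ and every test function $\psi$,*
$$\big|\mathbb E\psi(X_b+G_D)-\mathbb E\psi(X^*)\big|\le CL^3\|\Delta\|_F\;\mathbb E\psi(X^*)+O(n^{-10}).$$

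The proof gradually moves half of the variance into a Gaussian component. Convexity makes the Hessians positive semidefinite, so all errors can be absorbed into the covariance of that component.

**Proposition 5.5.** *Let $m=\mathbb E[X\mid Y]$. There is $\lambda=O(\chi L^3)$ such that every test function satisfies*
$$\mathbb E\psi(\kappa m)\ge(1-\lambda)\,\mathbb E\psi(X)-O(n^{-10}).$$

**Exact obedience.** The multipliers for exact posterior means can be arbitrarily large, so Proposition 5.5 does not apply to the dual problem directly. The factor $\kappa$ leaves room to smooth the law of $m$. After smoothing, large multipliers can be shortened at little cost.

**Lemma 5.6.** *In the setting of Theorem 5.1, let $V_1,\dots,V_k\in[0,1]$. Some garbling of $Y$ gives every used signal $j$ the posterior mean $y_j$, with probabilities $P_j'$ satisfying*
$$\sum_jV_jP_j'\ge(1-\lambda)\sum_jV_jP_j-O(n^{-3/2}).$$

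## 6 Conclusion

For independent agents and additive payoffs, the price of privacy in persuasion is governed by the Frobenius norm of the best private estimation error. Our bounds leave a logarithmic gap, and the lower bound weakens when some types are very rare. Theorem 5.1 shows that the garbling exists but does not compute it efficiently. Correlated populations and payoffs with interactions between agents remain open.

## A Generalization to Rényi Differential Privacy

A scheme is $(\alpha,\rho)$-Rényi private [13] if its output laws at adjacent states have Rényi divergence of order $\alpha$ at most $\rho$.

**Proposition A.1.** *Let $\alpha>1$, $0<\rho\le1/8$ and $\epsilon=\sqrt{8\rho}$. The price of $(\alpha,\rho)$-Rényi privacy is at most $C\alpha\chi_\epsilon\log^3n$, and it satisfies the first lower bound of Theorem 3.1.*

*Proof.* Pure $\epsilon'$-privacy implies $(\alpha,\alpha\epsilon'^2/2)$-Rényi privacy [3]. Take $\epsilon'=\epsilon/(2\sqrt\alpha)$. Scaling $\Gamma$ shows that $\chi_{\epsilon'}\le4\alpha\chi_\epsilon$, which gives the upper bound.

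The proof of Lemma 4.1 uses privacy only through (4) and (5) below. The Kullback–Leibler divergence is at most $\rho$, so
$$\sum_s\frac{(\pi_1-\pi_0)_+^2}{\pi_1}\le4\sum_s(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le4\rho .$$
This and its symmetric version give (4). Pinsker's inequality bounds the total variation distance by $1/4$, which gives (5) with $\delta=1/4$. The rest of the proof of the first lower bound needs only $\delta\le1/4$. ∎

## B Missing Proofs in Sections 2 and 3

### B.1 Proof of Lemma 2.1

Fix $V$ and a nearly optimal non-private scheme with distinct posterior means $y_1,\dots,y_k$. Set $V$ to zero at all other points. This preserves the value of that scheme and does not increase the private optimum.

The new $V$ comes from the following game. Action $j$ gives the receiver $\ell_j(X)=2\langle y_j,X\rangle-|y_j|^2$ and gives the sender $V(y_j)$. For each $j$ and each coordinate $l$, two further actions give the receiver $\ell_j(X)\pm\gamma(X-y_j)_l$ and give the sender zero.

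If $m\ne y_j$, one of these further actions beats $j$. If $m=y_j$, action $j$ is optimal for small $\gamma>0$, because $\ell_j(y_j)-\ell_{j'}(y_j)=|y_j-y_{j'}|^2$. ∎

### B.2 Proof of Theorem 3.1

The lower bounds are Theorem 4.2. The middle inequality holds because pure privacy implies approximate privacy. In Theorem 5.1, the garbling loses at most $\Pr[\bot]$ for any $V$ with values in $[0,1]$, which gives the upper bound. ∎

### B.3 Proof of Proposition 3.2

Put $a_i=0$ for the selected agents and $a_i=w_i$ for the others. Each of the others has $w_i^2\le\epsilon^2\tau$, so $\tau$ is feasible.

Conversely, let $\Gamma$ be feasible. Summing $w_i^2\le2a_i^2+2r_i^2$ over the selected agents gives $\tau\le2\lceil\epsilon^{-2}\rceil\epsilon^2\Gamma+2\Gamma\le6\Gamma$. ∎

### B.4 Proof of Proposition 3.3

For the upper bound take $a=w$ and $\Gamma=\epsilon^{-2}\max_i|w_i|^2\,I$. For the lower bound, every feasible $\Gamma$ satisfies
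$$\operatorname{tr}\Gamma^{-1}=\sum_i\sigma_i^2w_i^\top\Gamma^{-1}w_i\le\frac12\sum_i\big(a_i^\top\Gamma^{-1}a_i+r_i^\top\Gamma^{-1}r_i\big)\le\frac{n\epsilon^2+d}2 .$$
The quadratic mean of the eigenvalues is at least their harmonic mean, so $\|\Gamma\|_F\ge d^{3/2}/\operatorname{tr}\Gamma^{-1}$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

Assume $\beta>\delta$. Fix an agent $i$ and the types of the others. For $b\in\{0,1\}$, let $\pi_b$ be the signal law and $X^b$ the statistic when $\theta_i=b$. Put $\pi_\wedge=\min\{\pi_0,\pi_1\}$ and $g_b=(\pi_b-e^\epsilon\pi_{1-b})_+$. Then
$$g_b\le\pi_b,\qquad \sum_sg_b\le\delta,\qquad \pi_\wedge\ge e^{-\epsilon}(\pi_b-g_b).$$
In particular $\pi_b-\pi_\wedge\le\epsilon\pi_b+g_b$. Hence
$$\Big(\sum_s\frac{(\pi_b-\pi_\wedge)^2}{\pi_b}\Big)^{1/2}\le\epsilon+\sqrt\delta\le2\epsilon. \tag{4}$$
Averaging the lower bound on $\pi_\wedge$ over the prior gives
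$$\beta_i:=\mathbb E_{\theta_{-i}}\pi_\wedge(W)\ge(\beta-\delta)/e. \tag{5}$$

Let $E=\mathbf 1_W(X-m)$ and $\tilde r_i=\mathbb E[E\mid\theta_i=1]-\mathbb E[E\mid\theta_i=0]$. The variables $\xi_i/\sigma_i$ are orthonormal, and $\mathbb E[E\xi_i]=\sigma_i^2\tilde r_i$. By Bessel's inequality,
$$\sum_i\sigma_i^2\tilde r_i\tilde r_i^\top\preceq\Omega .$$

Since $X^1-X^0=w_i$, we have $\beta_iw_i=\tilde r_i+\tilde a_i$, where
$$\tilde a_i=\mathbb E_{\theta_{-i}}\sum_{s\in W}\Big[(\pi_0-\pi_\wedge)(X^0-m(s))-(\pi_1-\pi_\wedge)(X^1-m(s))\Big].$$
Each value of $\theta_i$ has probability at least $\sigma^2$. By (4) and Cauchy–Schwarz, every $z\in\mathbb R^d$ therefore satisfies
$$|\langle z,\tilde a_i\rangle|\le2\epsilon\sum_{b}\mathbb E[\langle z,E\rangle^2\mid\theta_i=b]^{1/2}\le\frac{4\epsilon}\sigma\sqrt{z^\top\Omega z}.$$

The splitting $w_i=\tilde a_i/\beta_i+\tilde r_i/\beta_i$ now shows that $16e^2\,\Omega/(\sigma^2(\beta-\delta)^2)$ is feasible. Apply (3) and $16e^2<120$. ∎

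### C.2 Proof of Theorem 4.2

We use the Hanson–Wright inequality [19] in the following form. If $\zeta$ has independent centered coordinates that are bounded by $1$ or are standard Gaussian, then
$$\Pr\big[|\zeta^\top B\zeta-\mathbb E\zeta^\top B\zeta|>t\|B\|_F\big]\le2e^{-ct}\qquad(t\ge1). \tag{6}$$
Since $\sum_iw_iw_i^\top\preceq\sigma^{-2}I$, the matrix $(w_i^\top Aw_j)_{ij}$ has Frobenius norm at most $\sigma^{-2}$. So $\mathbb EQ(X)=0$, and
$$\Pr[|Q(X)|>t\sigma^{-2}]\le2e^{-ct}\qquad(t\ge1).$$
In the notation of Lemma 4.1, we also have
$$\mathbb E[\mathbf 1_WQ(m)]=\mathbb E[\mathbf 1_WQ(X)]-\operatorname{tr}(A\Omega). \tag{7}$$

*First bound.* Take $M=C\sigma^{-2}\log(2/(\sigma\bar\chi))$, with $C$ large enough that
$$\tau:=\mathbb E(|Q(X)|-M)_+\le\sigma^2\bar\chi/4000 .$$
Let $V$ be $(Q+2M)/(3M)$ clipped to $[0,1]$. Full revelation gives
$$3M\cdot\mathrm{OPT}(V)\ge2M-\mathbb E(Q(X)-M)_+ .$$
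For a private scheme, let $W=\{Q(m)>-2M\}$. By (7),
$$\begin{aligned}3M\,\mathbb EV(m)&\le2M-\mathbb E[\mathbf 1_{W^c}(Q(X)+2M)]-\operatorname{tr}(A\Omega)\\&\le2M-M(1-\beta)+\mathbb E(-Q(X)-M)_+-\operatorname{tr}(A\Omega).\end{aligned}$$
The loss is therefore at least $\big(M(1-\beta)+\operatorname{tr}(A\Omega)-\tau\big)/(3M)$.

If $\beta\le1/2$, then $M(1-\beta)\ge M/2$. Otherwise, Lemma 4.1 and $\delta\le1/4$ give $\operatorname{tr}(A\Omega)\ge\sigma^2\chi/1920$. In both cases the loss is at least $c\sigma^2\bar\chi/M$.

*Second bound.* We may assume $z:=\sigma^4\chi\ge1$. Take $M=\sigma^{-2}z^{1/5}$ and $V=\mathbf 1\{Q\ge-M\}$. By Chebyshev's inequality, full revelation earns at least $1-Cz^{-2/5}$.

A private scheme earns the probability $\beta$ of $W=\{Q(m)\ge-M\}$. By (7), $\operatorname{tr}(A\Omega)\le M+\mathbb E|Q(X)|\le CM$. Lemma 4.1 then gives $\beta\le\delta+Cz^{-2/5}$. ∎

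## D Missing Proofs in Section 5

### D.1 Proof of Lemma 5.3

We use two known inequalities.

- Vitale [22]: a bounded centered Gaussian process $(Z_z)$ satisfies $\mathbb E\exp\sup_z(Z_z-\frac12\operatorname{Var}Z_z)\le\exp\mathbb E\sup_zZ_z$.
- Borell [2]: if $N$ is log-concave and $\Pr[|N|\le R]\ge2/3$, then $\Pr[|N|>tR]\le2^{-t/2}$ for $t\ge1$.

Since $\|\Gamma\|\le1$, it suffices to work in coordinates where $\Gamma=I$. The set $\mathcal K=\operatorname{conv}\{\pm a_i/\epsilon\}$ then lies in the unit ball. Let $h$ be its support function. Give $N$ the density proportional to $e^{-U}$, where
$$U(y)=\inf_{t\ge0,\ z\in t\mathcal K}\Big(\frac{|y-z|^2}{2L}+t\Big).$$
The function $U$ is convex. It satisfies $U(y\pm a_i)\le U(y)+\epsilon$, because $t\mathcal K+\epsilon\mathcal K=(t+\epsilon)\mathcal K$. This proves the claim about shifts.

Put $G=G_{LI}$. The density of $N$ with respect to the law of $G$ is $\varrho/\mathbb E\varrho(G)$, where
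$$\varrho(y)=\sup_{t\ge0,\ z\in t\mathcal K}\exp\Big(\frac{\langle y,z\rangle}L-\frac{|z|^2}{2L}-t\Big).$$
We have $\varrho\ge1$, with equality when $h(y)\le L$. Also
$$\varrho\le\sum_{k\ge1}e^{1-k}\varrho_k,\qquad \varrho_k(y)=\sup_{z\in k\mathcal K}\exp\Big(\frac{\langle y,z\rangle}{L}-\frac{|z|^2}{2L}\Big).$$

Vitale's inequality gives $\mathbb E\varrho_k(G)\le\exp(k\sqrt{2\log(2n)/L})\le e^{k/2}$. For $k\le L$, summing over the vertices of $\mathcal K$ gives
$$\mathbb E\varrho_k(G)^2\le\mathbb Ee^{2kh(G)/L}\le2ne^{2k^2/L}\le2ne^{2k}.$$
Finally, $\Pr[h(G)>L]\le2ne^{-L/2}$. Use Cauchy–Schwarz on this event for $k\le L$, and Vitale's bound for $k>L$. This gives
$$\mathbb E\varrho(G)-1\le2eLn\,e^{-L/4}+O(e^{-L/2})=O(n^{-23}).$$

Thus $N$ is well defined and is within total variation distance $O(n^{-23})$ of $G$. Borell's inequality gives $\mathbb E|N|^2=O(dL)$. Under a maximal coupling, Cauchy–Schwarz yields $\mathbb E|N-G|=O(\sqrt{n^{-23}dL})=O(n^{-10})$. ∎

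### D.2 Proof of Proposition 5.4

We first show that smoothed Hessians change slowly in the semidefinite order.

**Lemma D.1.** *Let $\psi$ be a test function and $S\succeq I/(2n)$. Let $H$ be the Hessian of $x\mapsto\mathbb E\psi(x+G_S)$. Then $0\preceq H\preceq2\sqrt n\,I$. If $L\,y^\top S^{-1}y\le\eta^2\le1$, then*
$$\pm\big(H(x+y)-H(x)\big)\preceq C\eta\,H(x)+O(n^{-49})I, \tag{8}$$
$$\pm\big(H(x+y)-H(x)-\partial_yH(x)\big)\preceq C\eta^2H(x)+O(n^{-49})I. \tag{9}$$

*Proof.* Let $G=G_{S/2}$, and let $H_0$ be the Hessian of $x\mapsto\mathbb E\psi(x+G)$. Convexity and Gaussian integration by parts give $0\preceq H_0\preceq2\sqrt n\,I$. With $g=2y^\top S^{-1}G$,
$$H(x+y)=\mathbb E\big[H_0(x+G)\,e^{g-\operatorname{Var}(g)/2}\big],\qquad \partial_yH(x)=\mathbb E[H_0(x+G)\,g].$$
Here $\operatorname{Var}g\le2\eta^2/L$. On the event $|g|\le2\eta$, the exponential equals both $1+O(\eta)$ and $1+g+O(\eta^2)$. The complementary event has probability at most $2e^{-L}$, and by Cauchy–Schwarz it contributes $O(\sqrt n\,e^{-L/2})$. ∎

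**Step 1: the interpolation.** For $t\in[0,1/2]$ put $s=1-t$. Independently for each $i$, let $\xi_i(t)$ equal $\xi_i/s$ with probability $s^3$, and zero otherwise. This variable has mean zero, variance $s\sigma_i^2$, and the same third moment as $\xi_i$. Define
$$\dot b_i=2(w_i-b_i),\qquad b_i(t)=b_i+t\dot b_i,\qquad Z_t=\sum_ib_i(t)\xi_i(t),\qquad X^*=Z_{1/2}+G_{I/2}.$$
Since $b_i(1/2)=w_i$, the vector $X^*$ does not depend on $b$.

Write $\Sigma_i(t)=s\sigma_i^2b_i(t)b_i(t)^\top$ and $\Sigma(t)=\sum_i\Sigma_i(t)$. The hypotheses imply
$$b_i(t)b_i(t)^\top\preceq\Delta,\qquad \sum_i\sigma_i^2\dot b_i\dot b_i^\top\preceq4\Delta,\qquad \sum_i\sigma_i^2b_i(t)b_i(t)^\top\preceq2I,$$
and $\|\Sigma'(t)+I\|=O(\|\Delta\|^{1/2})$. Set
$$\eta_i(t)^2=8L\,b_i(t)^\top(D+tI)^{-1}b_i(t)\le\frac8K,$$
$$R(t)=\sum_i\sigma_i^2\big(\dot b_i\dot b_i^\top+\eta_i(t)^2\,b_i(t)b_i(t)^\top\big)\preceq4\Delta+\frac{16}KI .$$
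For an absolute constant $C_1$ fixed in Step 2, define
$$S_\pm(t)=D+\Sigma(0)-\Sigma(t)\pm2C_1\int_0^tR(u)\,du,\qquad F_\pm(t)=\mathbb E\psi\big(Z_t+G_{S_\pm(t)}\big).$$
If $K$ is large and $c_1$ is small, then $S_\pm'\succeq I/2$. Hence $S_\pm(t)\succeq(D+tI)/2$.

**Step 2: the derivative.** Fix a sign and a time $t$. Let $\Psi(x)=\mathbb E\psi(x+G_{S_\pm(t)})$, $H=\nabla^2\Psi$ and $\bar H=\mathbb EH(Z_t)$. Then
$$F_\pm'=\tfrac12\operatorname{tr}(S_\pm'\bar H)+\sum_iT_i,$$
where $T_i$ comes from differentiating the law of the $i$th summand of $Z_t$.

Condition on the sum $x$ of the other summands. Abbreviate $b=b_i(t)$, $\dot b=\dot b_i$, $\eta=\eta_i(t)$ and $y=b\xi_i/s$. The conditional contribution to $T_i$ is
$$\begin{aligned}&\frac d{dt}\Big(s^3\,\mathbb E[\Psi(x+y)-\Psi(x)]\Big)\\&\quad=s^2\,\mathbb E\Big[-3\big(\Psi(x+y)-\Psi(x)\big)+\langle\nabla\Psi(x+y),\,y+\xi_i\dot b\rangle\Big]\\&\quad=\mathbb E\Big[\xi_i^2\int_0^1\Big((3u-2)\,b^\top H(x+uy)\,b+s\,\dot b^\top H(x+uy)\,b\Big)du\Big].\end{aligned}$$
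The last step uses Taylor's formula and $\mathbb E\xi_i=0$. Lemma D.1 applies to $uy$, because $|\xi_i/s|\le2$.

For the first term in the integrand use (9). Its linear part cancels, since
$$\int_0^1(3u-2)\,du=-\tfrac12,\qquad \int_0^1(3u-2)u\,du=0 .$$
For the second term use (8), together with the fact that $\pm E\preceq P$ implies $|z^\top Ez'|^2\le(z^\top Pz)(z'^\top Pz')$. Averaging over $x$, and writing $\bar H_i=\mathbb EH(x)$, we obtain
$$\big|T_i-\tfrac12\operatorname{tr}(\Sigma_i'\bar H_i)\big|\le C\sigma_i^2\big(\dot b^\top\bar H_i\dot b+\eta^2\,b^\top\bar H_ib\big)+O(n^{-20}).$$

Since $\xi_i(t)$ has mean zero, (9) also gives $\pm(\bar H-\bar H_i)\preceq C\eta^2\bar H_i+O(n^{-49})I$. For large $K$ we may therefore replace $\bar H_i$ by $\bar H$ on both sides, at the cost of a larger absolute constant. Summing over $i$,
$$\Big|\sum_iT_i-\tfrac12\operatorname{tr}(\Sigma'\bar H)\Big|\le C_1\operatorname{tr}(R\bar H)+O(n^{-19}).$$
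This fixes $C_1$, which does not depend on $K$ once $K$ is large.

By the definition of $S_\pm$, we get $F_+'\ge-O(n^{-19})$ and $F_-'\le O(n^{-19})$. Both functions start at $\mathbb E\psi(X_b+G_D)$, so
$$F_-(\tfrac12)-O(n^{-19})\le\mathbb E\psi(X_b+G_D)\le F_+(\tfrac12)+O(n^{-19}). \tag{10}$$

**Step 3: the accumulated covariance.** If $bb^\top\preceq\Delta$, then $|b|^4\le b^\top\Delta b$, so $|b|^3\le|\Delta b|$. For any symmetric $B$, Cauchy–Schwarz gives
$$\sum_i\sigma_i^2|b_i(t)|^2\,|b_i(t)^\top Bb_i(t)|\le\sum_i\sigma_i^2|\Delta b_i(t)|\,|Bb_i(t)|\le2\|\Delta\|_F\|B\|_F .$$
Also $\eta_i(t)^2\le8L|b_i(t)|^2/(t+1/n)$. Hence
$$\|R(t)\|_F\le\Big(4+\frac{16L}{t+1/n}\Big)\|\Delta\|_F .$$
Since $\Sigma(1/2)=I/2$, integration gives $S_\pm(1/2)=I/2+E_\pm$ with $\|E_\pm\|_F\le CL^2\|\Delta\|_F$.

**Step 4: comparing two Gaussians.** Let $G^1,G^2$ have covariances $I/2$ and $I/2+E_\pm$, in either order. Under the law of $G^1$, their log-likelihood ratio has the form
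$$\tfrac12\sum_j\big(\mu_j\zeta_j^2-\log(1+\mu_j)\big),$$
where the $\zeta_j$ are independent standard Gaussians and $\sum_j\mu_j^2\le C\|E_\pm\|_F^2$. Its mean is $O(\|E_\pm\|_F^2)$. By (6), it is at most $CL\|E_\pm\|_F$ outside an event of probability $e^{-L}$.

The function $f(z)=\mathbb E\psi(Z_{1/2}+z)$ is nonnegative and $1$-Lipschitz. On the exceptional event use the bound $f(G^1)\le\mathbb Ef(G^2)+|G^1|+\mathbb E|G^2|$. We obtain
$$\mathbb Ef(G^1)\le\big(1+CL^3\|\Delta\|_F\big)\,\mathbb Ef(G^2)+O(n^{-49}).$$
Together with (10), this proves the proposition. ∎

### D.3 Proof of Proposition 5.5

We have $\operatorname{Cov}(X-X_a)\preceq\Gamma/4$, so $\operatorname{Cov}(X_a)$ is close to $I$ in operator norm. Let $TX_a$ be the linear least-squares predictor of $X$ from $X_a$. Then $\|T\|\le2$. The residual $J=X-TX_a$ is uncorrelated with $TX_a$ and satisfies $\operatorname{Cov}(J)\preceq\Gamma/4$. Put
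$$\Delta=8(\Gamma+T\Gamma T^\top),\qquad D=KL\Delta,\qquad b_i=\kappa Ta_i,\qquad b_i'=\kappa(2Ta_i-w_i).$$
Then $8\chi\le\|\Delta\|_F\le40\chi$.

Each of $w,b,b'$ satisfies the hypotheses of Proposition 5.4. The rank-one bounds follow from (1) and (2). For the other two conditions, note that
$$X_b=\kappa(X-J),\qquad X_{b'}=\kappa(X-2J).$$
Their differences from $X$ have covariance at most $2I/n^2+2\Gamma\preceq\Delta$. Their own covariances are $\kappa^2(I-\operatorname{Cov}J)$ and $\kappa^2I$. These are within $2\sqrt d/n+\chi/4\le3\chi$ of $I$ in Frobenius norm.

Let $\hat Y=\kappa TY+G_{D-\kappa^2LT\Gamma T^\top}$, and let $g$ be a measurable choice of subgradient of $\psi$ at $\hat Y$. Since $\mathbb E[X\mid Y,\hat Y]=m$, two applications of the subgradient inequality give
$$\mathbb E\psi(\kappa m)\ge\mathbb E\big[\psi(\hat Y)+\langle g,\kappa X-\hat Y\rangle\big]\ge2\,\mathbb E\psi(\hat Y)-\mathbb E\psi(2\hat Y-\kappa X).$$
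By Lemma 5.3, the right side equals
$$2\,\mathbb E\psi(X_b+G_D)-\mathbb E\psi(X_{b'}+G_{4D})+O(n^{-10}).$$
By Proposition 5.4, this is at least $(1-3\lambda_0)\,\mathbb E\psi(X^*)-O(n^{-10})$, where $\lambda_0=O(\chi L^3)$. Jensen's inequality and the same proposition give
$$\mathbb E\psi(X)\le\mathbb E\psi(X+G_D)\le(1+\lambda_0)\,\mathbb E\psi(X^*)+O(n^{-10}).$$
Take $\lambda=4\lambda_0$. ∎

### D.4 Proof of Lemma 5.6

**Step 1: duality.** A garbling is a family of functions $h_j(Y)\ge0$ with $\sum_jh_j\le1$; the remaining probability goes to $\bot$. We maximize $\sum_jV_j\,\mathbb Eh_j$ subject to $\mathbb E[h_j(m-y_j)]=0$ for all $j$.

The garblings form a weak\* compact convex set, and $m$ is bounded. The Lagrangian is affine and continuous in each argument. By the minimax theorem [21], the maximum equals
$$\inf_{q_1,\dots,q_k\in\mathbb R^d}\mathbb E\varphi(m),\qquad \varphi(y)=\max\Big\{0,\ \max_j\big(V_j+\langle q_j,y-y_j\rangle\big)\Big\}.$$
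Fix $q_1,\dots,q_k$. It remains to bound $\mathbb E\varphi(m)$ from below.

**Step 2: smoothing.** For a unit vector $z$, we have $\mathbb E\langle z,X\rangle^2=1$ and $\mathbb E\langle z,X\rangle^4\le3+\max_i|w_i|^2\le4$. Hölder's inequality gives $\mathbb E\langle z,X\rangle_+\ge1/4$. Proposition 5.5 then gives $\mathbb E\langle z,m\rangle_+\ge1/8$.

The compact convex set $\{\mathbb E[hm]:0\le h\le1\}$ has support function $z\mapsto\mathbb E\langle z,m\rangle_+$. It therefore contains the ball of radius $1/8$.

Let $\varphi_0$ be $\varphi$ minus a tangent plane at the origin. For every point $\mathbb E[hm]$ of that set,
$$\varphi_0(\mathbb E[hm])\le\mathbb E\varphi_0(hm)\le\mathbb E\varphi_0(m).$$
Let $U$ be independent and uniform on the centered cube of side $1/(4\sqrt d)$. This cube lies in the ball, and $U$ and $m$ both have mean zero, so $\mathbb E\varphi(U)\le\mathbb E\varphi(m)$. With $m'=\kappa m+U/n$, convexity gives
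$$\mathbb E\varphi(m')\le\mathbb E\varphi(m). \tag{11}$$

**Step 3: shortening the multipliers.** Let $B=n^4$, and call $j$ *steep* if $|q_j|>B$. Define $\psi$ in the same way as $\varphi$, with each steep $q_j$ replaced by $Bq_j/|q_j|$. Then $\psi/B$ is a test function and $\psi(y_j)\ge V_j$. We claim that
$$\mathbb E\psi(m')\le\mathbb E\varphi(m')+16n^{-3/2}. \tag{12}$$

This is trivial if no index is steep. Otherwise let $t_j(y)=\langle q_j,y-y_j\rangle/|q_j|$, and let $f$ be the maximum of $t_j$ over steep $j$.

Suppose $\psi(y)>\varphi(y)$. The piece attaining $\psi(y)$ must be steep, with $-1/B<t_j(y)<0$. Thus $f(y)>-1/B$ and $\varphi(y)<\psi(y)\le1$. The bound $\varphi(y)<1$ forces $f(y)<1/B$. Hence
$$\psi\le\varphi+\mathbf 1\{|f|<1/B\}.$$

Let $\bar f$ be $f$ clipped to $[-1/B,1/B]$. Since $|\nabla f|=1$ almost everywhere, the indicator is at most $\sum_l|\partial_l\bar f|$ almost everywhere. Since $f$ is convex, $\bar f$ has total variation at most $4/B$ along any line.

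Given $m$, the vector $m'$ is uniform on a cube of side $1/(4n\sqrt d)$. The indicator therefore has expectation at most $d\cdot(4/B)\cdot4n\sqrt d\le16n^{-3/2}$. This proves (12).

**Step 4: conclusion.** Apply Jensen's inequality to $U$, then Proposition 5.5 to $\psi/B$, and then Jensen's inequality to the given scheme:
$$\mathbb E\psi(m')\ge\mathbb E\psi(\kappa m)\ge(1-\lambda)\,\mathbb E\psi(X)-O(n^{-6})\ge(1-\lambda)\sum_jP_jV_j-O(n^{-6}).$$
Combine this with (11) and (12). ∎

### D.5 Proof of Theorem 5.1

Changing $\theta_i$ shifts $X_a$ by $\pm a_i$, so $Y$ is $\epsilon$-private by Lemma 5.3.

Let $\mathcal P$ be the compact convex set of vectors $(P_j')$ arising from garblings with the required posterior means. By the minimax theorem and Lemma 5.6,
$$\max_{P'\in\mathcal P}\sum_j\min\{P_j,P_j'\}=\min_{V\in[0,1]^k}\ \max_{P'\in\mathcal P}\sum_j\big((1-V_j)P_j+V_jP_j'\big)\ge1-\lambda-O(n^{-3/2}).$$

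Take a maximizer. Whenever $P_j'>P_j$, replace signal $j$ by $\bot$ with independent probability $1-P_j/P_j'$. This leaves its posterior mean unchanged. The probability of $\bot$ is now at most $\lambda+O(n^{-3/2})$, which is $O(\chi\log^3n)$ by (2). ∎
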